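# GRAPH-GUIDED BOOLEAN RELAXATION AT THE INFORMATION-THEORETIC THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sparse regression with a cut penalty on the support, when the design is Gaussian and the feature graph is a two-block random graph. The existing exactness theorem for the Boolean relaxation of this model gains nothing from the graph, and we show that this is a defect of the relaxation itself. We give a tighter relaxation and an explicit sample size $n^*$ that decreases as the graph becomes more informative. For $k\gg d/\log d$ relevant features out of $d$, the new relaxation is exact above $n^*$, and every estimator fails below $n^*$. For smaller $k$ it is exact above $(1+\mathrm{SNR})\,n^*$, and one recentering step attains $n^*$ over an explicit range of polynomial sparsity. With fixed edge probabilities it is exact at every sample size.

## 1 INTRODUCTION

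Graph-guided sparse learning selects features from two sources of evidence: samples $(X,y)\in\mathbb R^{n\times d}\times\mathbb R^n$, and a graph on the $d$ features with adjacency matrix $A$ and Laplacian $L$. The paper *Graph-Guided Sparse Learning via Boolean Relaxation* (Anonymous, n.d.), cited below as [GG], penalizes the cut of the support. For the squared loss its model is

$$P^*=\min_{u\in\{0,1\}^d,\ \mathbf 1^\top u\le k}\ G(u)+\mu\,u^\top Lu,\qquad G(u)=\tfrac12y^\top\big(I+\rho^{-1}XD(u)X^\top\big)^{-1}y,\tag{1}$$

where $D(u)=\operatorname{diag}(u)$ and $\rho>0$. Its relaxation $P_{\rm BR}$ minimizes the same function over $\Omega=\{u\in[0,1]^d:\mathbf 1^\top u\le k\}$. We call a relaxation *exact* if its unique minimizer is the indicator $\mathbf 1_S$ of the true support $S$.

Theorem 3.1 of [GG] proves exactness on a random ensemble with noise level $\gamma$. Its failure bound vanishes only if $n\gtrsim\gamma^2k\log^2d$, and the graph enters only through an extra restriction on $\rho$. We ask how many samples the graph can save, and whether a convex relaxation can collect the whole saving.

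### 1.1 RELATED WORKS

One line of work concerns regression. Pilanci et al. (2015) introduced the Boolean relaxation and state a sufficient sample size of order $(1+\gamma^2)k\log d$. Dong (2016) studies a stronger conic relaxation, and Wang et al. (2023) treat groups. Without a graph, exact selection is governed by the boundary $(\sqrt{\log k}+\sqrt{\log d})^2$ (Genovese et al., 2012). None of these guarantees improves when a feature graph is observed. Nandy & Sen (2023) do quantify the value of a graph. They compute mutual information and estimation error when $n\asymp k\asymp d$, and do not treat exact recovery.

A second line concerns block models. Abbe & Sandon (2015) identified a Chernoff exponent as the criterion for exact recovery, and Hajek et al. (2016) attained it by semidefinite programming for two blocks of linear size. Saad & Nosratinia (2018), Esmaeili et al. (2021) and Asadi et al. (2026) add side information attached to individual nodes. Here the side information is a regression that couples all nodes, and one block may be far smaller than the other.

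We borrow several techniques:

- diagonal extraction from the loss (Frangioni & Gentile, 2006);
- semidefinite convexification of a Boolean quadratic (Billionnet et al., 2009);
- certificates built from node margins (Hajek et al., 2016);
- selection after debiasing a pilot estimate (Ndaoud & Tsybakov, 2020);
- Gaussian conditioning (Bayati & Montanari, 2011).

### 1.2 A MOTIVATING EXAMPLE

Let $p$ and $q$ be the edge probabilities within and between the blocks $S$ and $S^c$. When $p-q=o(p)$, our threshold becomes

$$\frac{n}{2\gamma^2k}+\frac{d(p-q)^2}{2p(1-p)}=\Big(\sqrt{\log k}+\sqrt{\log(d-k)}\Big)^2 .$$

Take $k=d/20$ and $\gamma=1/2$, as in the experiments of [GG], and let $p,q=\frac12\pm\frac12\sqrt{(\log d)/d}$. The graph alone does not determine $S$. Our theorems give the following values as $d\to\infty$.

| Method | Required $n/(k\log d)$ |
|---|---|
| $P_{\rm BR}$ with the best tuning | at least $8.66$ |
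| Any estimator that ignores the graph | at least $2$ |
| Any estimator | at least $1$ |
| The relaxation of this paper | $1$ |

### 1.3 CONTRIBUTIONS

1. **A tighter relaxation.** It selects exactly $k$ features, and it is exact on every instance on which $P_{\rm BR}$ is exact (Section 2).
2. **The joint threshold.** We prove matching upper and lower bounds, with the leading constant, for sparse and dense graphs (Theorems 3.1 and 3.2).
3. **Limits of convexification.** We determine what any convexification of the cut can achieve with the loss $G$. We do this for the budget $\mathbf 1^\top u=k$ and, for fixed $p,q$, for the unmodified problem (1) (Theorems 3.4 and 3.5).

## 2 A TIGHTER BOOLEAN RELAXATION FOR GRAPH-GUIDED SPARSE LEARNING

Section 2.1 defines the relaxation, Section 2.2 gives deterministic conditions for exactness, and Section 2.3 describes the recentering step.

### 2.1 FORMULATION

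Let $\Omega_k=\{u\in[0,1]^d:\mathbf 1^\top u=k\}$. We impose equality because the empty set has zero cut, so under an inequality a large $\mu$ discards true features. For $0\le\eta\le\lambda_{\min}(X^\top X)$ define

$$G_\eta(u)=\min_{b\in\mathbb R^d}\ \tfrac12\|y-Xb\|^2-\tfrac\eta2\|b\|^2+\tfrac{\rho+\eta}2\sum_i b_i^2/u_i,$$

$$\Psi(u)=\min\{\langle L,U\rangle:\ U\succeq uu^\top,\ \operatorname{diag}U=u,\ U\mathbf 1=ku\}.$$

Here $0/0=0$ and $b_i^2/0=\infty$ for $b_i\ne0$. The tightened relaxation is

$$P_{\rm TR}=\min_{u\in\Omega_k}\ G_\eta(u)+\mu\Psi(u).\tag{2}$$

**Theorem 2.1.** *Problem (2) is a semidefinite program of polynomial size. On $\Omega_k$ its objective is at least $G(u)+\mu u^\top Lu$, with equality at Boolean points. Hence, if $|S|=k$ and $P_{\rm BR}$ is exact, then so is $P_{\rm TR}$.*

The proof is in Section A. An integral minimizer of (2) is therefore a certified optimum of the objective (1) among supports of size $k$.

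### 2.2 CONDITIONS FOR EXACTNESS

Let $|S|=k$. Let $\hat w$ be the ridge estimate $(X_S^\top X_S+\rho I)^{-1}X_S^\top y$, extended by zero. Put

$$v=y-X\hat w,\quad \zeta=X^\top v+\eta\hat w,\quad g_i=\frac{\zeta_i^2}{2(\rho+\eta)},\quad \chi=2\cdot\mathbf 1_S-\mathbf 1,\quad x=A\chi .$$

Thus $x_i$ is the number of neighbors of $i$ in $S$ minus the number outside $S$.

**Theorem 2.2.** *(i) Let $\mu>0$. Then $P_{\rm TR}$ is exact if some $\lambda\in\mathbb R$ and $\tau\in\mathbb R^d$ satisfy*

$$\tau_i<\chi_i\,(g_i/\mu+x_i-\lambda)\ \text{ for all }i,\qquad z^\top Az\le\sum_i\tau_iz_i^2\ \text{ for all }z\perp\mathbf 1.\tag{3}$$

*(ii) If $\mathbf 1_S$ solves $P_{\rm BR}$ for some $\mu\ge0$, then it solves $P_{\rm BR}$ for $\mu=0$.*

The proof is in Section B. By (ii), no graph can make $\mathbf 1_S$ optimal for $P_{\rm BR}$ unless it was optimal without the graph. In (3), the graph evidence $x_i$ is added to the regression evidence $g_i/\mu$.

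### 2.3 RECENTERING

When $n<d$ we must take $\eta=0$, and ridge shrinkage then acts as extra noise. To remove it, take a pilot estimate $\tilde w$ and form

$$\bar w=\tilde w+X^\top(y-X\tilde w)/n .$$

The *recentered relaxation* is (2) with data $(\sqrt n\,I_d,\sqrt n\,\bar w)$ and $\eta=n$. It estimates $S$, but it does not certify optimality for the original data.

## 3 THEORETICAL GUARANTEES ON ENSEMBLES OF RANDOM INSTANCES

We use the ensemble of [GG]. The support $S$ is a uniform $k$-subset of $[d]$, and $m=d-k$. The vector $w$ has independent uniform entries $\pm k^{-1/2}$ on $S$ and vanishes elsewhere. The entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $y=Xw+\epsilon$ with $\epsilon\sim\mathcal N(0,\gamma^2I)$, so $\mathrm{SNR}=\gamma^{-2}$. Edges appear independently, with probability $p$ inside $S$ or $S^c$ and probability $q$ between them.

All parameters may depend on $d\to\infty$, and "w.h.p." means with probability tending to one. Throughout, for a fixed $c_0>0$,

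$$1\le k\le(\tfrac12-c_0)d,\quad c_0p\le q<p\le1-c_0,\quad \gamma\ge c_0,\quad \mathcal I:=d(p-q)^2/p\to\infty .$$

This includes all fixed $0<q<\frac12<p<1$. Write $\bar p=1-p$ and $\bar q=1-q$, and let KL denote the Bernoulli relative entropy. Define

$$h=\log\frac{p\bar q}{q\bar p},\qquad K=k\,\mathrm{KL}(p\|q)+m\,\mathrm{KL}(q\|p),$$

$$\mathcal C(t)=-k\log(p^tq^{1-t}+\bar p^t\bar q^{1-t})-m\log(q^tp^{1-t}+\bar q^t\bar p^{1-t}),$$

$$\mathcal E(t)=t\log k+(1-t)\log m-\mathcal C(t).$$

For $\theta\in(0,1]$ put

$$\omega_\theta(t)=\frac1t+\frac1{\theta^2(1-t)},\qquad \Lambda_\theta=\inf_{0<t<1}\mathcal E(t)_+\,\omega_\theta(t),\qquad n^*=2\gamma^2k\Lambda_1 .$$

Replacing $\mathcal C$ by $0$ gives the graph-free value $\Lambda^0_\theta=(\sqrt{\log k}+\theta^{-1}\sqrt{\log m})^2\ge\Lambda_\theta$. In all statements $\delta>0$ is an arbitrary constant.

**Theorem 3.1 (Exactness).** *In each case below, the stated relaxation is exact w.h.p. for a choice of $\mu$ given in the proof, which uses the model parameters but not $S$.*

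*(a) $P_{\rm TR}$ with $\rho=o(n)$ and $\eta=\lambda_{\min}(X^\top X)$, if $k\log d/d\to\infty$ and*

$$n\ge2\gamma^2k(\Lambda_1+\delta\log d).\tag{4}$$

*(b) $P_{\rm TR}$ with $\rho/(n+\rho)\to\theta\in(0,1]$ and $\eta=0$, if*

$$n\ge2(\gamma^2+\theta^2)k(\Lambda_\theta+\delta\log d).$$

*(c) $P_{\rm TR}$ with any $n\ge1$, any $\rho>0$ and $\eta=0$, if $\min_{[0,1]}\mathcal E\le-\delta\log d$. This condition holds for all fixed $p>q$.*

*(d) The recentered relaxation with the pilot of Section D, if $k=o(d)$, (4) holds, and*

$$n\ge2(1+\gamma^2)k\big[(\log(m/k)-K)_++\delta\log d\big].\tag{5}$$

**Theorem 3.2 (Lower bound).** *If $k\ge d^{c_0}$ and $n\le2\gamma^2k(\Lambda_1-\delta\log d)$, then every estimator $\hat S(X,y,A)$ has $\Pr[\hat S=S]\to0$.*

**Corollary 3.3.** *Let $k\ge d^{c_0}$ and $k\ge d^{1/(1+2\gamma^2)^2}$. Then $n^*$ is the threshold for exact support recovery, up to $o(\gamma^2k\log d)$, and it is attained in polynomial time.*

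The proofs are in Sections D and E. For $\gamma=1/2$ the corollary covers $k\ge d^{4/9}$.

Call $\Phi$ a *convexification of the cut* on a domain if it is convex there and equals $u^\top Lu$ at the Boolean points. It need not be efficiently computable. The next theorem shows that no such $\Phi$ improves on Theorem 3.1(b).

**Theorem 3.4.** *Let $k\ge d^{c_0}$ and $\rho/(n+\rho)\to\theta\in(0,1]$.*

*(a) Suppose $n\le2(\gamma^2+\theta^2)k(\Lambda_\theta-\delta\log d)$. Then w.h.p., for every $\mu\ge0$ and every convexification $\Phi$ on $\Omega_k$, the point $\mathbf 1_S$ does not minimize $G+\mu\Phi$.*

*(b) Suppose $n\le2(\gamma^2+\theta^2)k(\Lambda^0_\theta-\delta\log d)$. Then w.h.p. $\mathbf 1_S$ does not solve $P_{\rm BR}$ for any $\mu\ge0$.*

*If instead $\rho=o(n)$ and $n=O(\gamma^2k\log d)$, the conclusion of (b) holds. So does that of (a), provided $\Lambda_1\ge\delta\log d$.*

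The graph also lowers the threshold for the unmodified problem (1), though by a limited amount. For $u\in\Omega$, define $\Psi^\le$ as $\Psi$ with the constraint $U\mathbf 1=ku$ replaced by $\mathbf 1^\top U\mathbf 1\le k\mathbf 1^\top u$.

**Theorem 3.5.** *Fix $p>q$. Let $d^{c_0}\le k=o(d)$ and $\rho/(n+\rho)\to\theta\in(0,1]$. Put*

$$\Lambda^\le=\Big(\sqrt{\log k}+\theta^{-1}\sqrt{(q/p)\log m}\Big)^2.$$

*If $n\ge2(\gamma^2+\theta^2)k(\Lambda^\le+\delta\log d)$, then the relaxation $\min_\Omega(G+\mu\Psi^\le)$ of $P^*$ is exact w.h.p. for a suitable $\mu$. If $n\le2(\gamma^2+\theta^2)k(\Lambda^\le-\delta\log d)$, then w.h.p. $\min_\Omega(G+\mu\Phi)$ is not exact for any $\mu\ge0$ and any convexification $\Phi$ on $\Omega$.*

These two theorems are proved in Section F.

## 4 CONCLUSION

With a tighter convexification of the cut, Boolean relaxation uses the graph as efficiently as any estimator in the range of Corollary 3.3, after recentering when $k$ is small. Our results are asymptotic and tune with known model parameters. Two questions remain open. The first is whether optimality for the original data can be certified efficiently at $n^*$ when $k=O(d/\log d)$. The second is the value of the threshold for very small $k$, when (5) is stronger than (4).

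# Supplementary Material

## A PROOF OF THEOREM 2.1

The quadratic $Q(b)=\frac12\|y-Xb\|^2-\frac\eta2\|b\|^2$ is convex. Its epigraph, the epigraph of $b_i^2/u_i$ and the constraint $U\succeq uu^\top$ are linear matrix inequalities, by Schur complements.

The ridge formula gives $G_0=G$. Since $b_i^2/u_i\ge b_i^2$, we have $G_\eta\ge G_0$, with equality for Boolean $u$.

Each $u\in\Omega_k$ is a convex combination of Boolean points $u'\in\Omega_k$, and the same combination of the matrices $u'u'^\top$ is feasible for $\Psi(u)$. For any feasible $U$, the matrix $\Sigma=U-uu^\top$ satisfies

$$\Sigma\succeq0,\qquad \Sigma\mathbf 1=0,\qquad \Sigma_{ii}=u_i(1-u_i).\tag{6}$$

Since $L\succeq0$, we get $\Psi(u)\ge u^\top Lu$. For Boolean $u$, (6) forces $\Sigma=0$, so equality holds. ∎

## B PROOF OF THEOREM 2.2

(i) We have $\nabla Q(\hat w)=-\zeta$, and the ridge equations give $\zeta_S=(\rho+\eta)\hat w_S$. Combine the inequalities

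$$Q(b)\ge Q(\hat w)-\zeta^\top(b-\hat w),\qquad \tfrac{\rho+\eta}2b_i^2/u_i-\zeta_ib_i\ge-g_iu_i.$$

They are equalities at $(b,u)=(\hat w,\mathbf 1_S)$, so

$$G_\eta(u)\ge G_\eta(\mathbf 1_S)-g^\top(u-\mathbf 1_S).\tag{7}$$

Let $\deg=A\mathbf 1$ and $\psi(u)=\deg^\top u-u^\top Au-\sum_i\tau_iu_i(1-u_i)$. By (3) and (6), $\langle A,\Sigma\rangle\le\sum_i\tau_i\Sigma_{ii}$. Hence $\Psi\ge\psi$, with equality at $\mathbf 1_S$. By (3), $\psi$ is convex on $\Omega_k$, and $\partial_i\psi(\mathbf 1_S)=-x_i+\tau_i\chi_i$.

For $u\in\Omega_k$, the vector $z=u-\mathbf 1_S$ satisfies $\mathbf 1^\top z=0$ and $z_i=-\chi_i|z_i|$. So the objective at $u$ exceeds its value at $\mathbf 1_S$ by at least

$$\mu\sum_i\big[\chi_i(g_i/\mu+x_i-\lambda)-\tau_i\big]\,|z_i|.$$

This is positive unless $z=0$.

(ii) Take $\eta=0$, so that $\nabla G(\mathbf 1_S)=-g$. For $i\in S$ and $j\notin S$, optimality in the direction $e_j-e_i$ gives

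$$g_i-g_j\ge2\mu\big[(L\mathbf 1_S)_i-(L\mathbf 1_S)_j\big]\ge0,$$

because $(L\mathbf 1_S)_j\le0\le(L\mathbf 1_S)_i$. Since $g\ge0$, the point $\mathbf 1_S$ maximizes $g^\top u$ on $\Omega$. Now apply (7). ∎

## C AUXILIARY LEMMAS

We condition on $w$ and flip columns of $X$ so that $w\ge0$. Constants $c,C$ depend only on $c_0,\delta,\theta$, and $\kappa$ denotes a sufficiently small positive constant. Our claims are limits, so we may pass to subsequences. For the analysis we add an independent $\mathrm{Bernoulli}(p)$ loop at each node. This changes neither $L$ nor the proof of Theorem 2.2.

We use two published bounds.

- **Davidson & Szarek (2001, Theorem II.13).** For $N\ge N'$, all singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+s$ of $\sqrt N$, with probability at least $1-2e^{-s^2/2}$.
- **Lei & Rinaldo (2015, Theorem 5.2).** A graph on $d$ nodes with independent edges of probability at most $p$ satisfies $\|A-\mathbb EA\|\le C\sqrt{pd+\log d}$ with probability at least $1-1/d$.

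Let $\ell_i=hx_i+(k-m)\log(\bar p/\bar q)$. This is the log-likelihood ratio of row $i$ of $A$, for the law of a row in $S$ against the law of a row in $S^c$. Put $J=h(p-q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. For $i\in S$ and $j\notin S$,

$$\mathbb Ee^{t\ell_j}=\mathbb Ee^{-(1-t)\ell_i}=e^{-\mathcal C(t)},\qquad \mathbb E\ell_i=K=-\mathcal C'(1),\qquad \mathbb E\ell_j=K-Jd.\tag{8}$$

Our assumptions give $h\asymp(p-q)/p=O(1)$, and both relative entropies are of order $\mathcal I/d$. Tilting row $j$ by $e^{t\ell_j}$ keeps its entries independent, with probabilities in $[q,p]$. Under the tilt, $\ell_j$ has mean $-\mathcal C'(t)$ and variance $-\mathcal C''(t)\asymp h^2pd$. Since $\mathcal C(0)=\mathcal C(1)=0$, we have on $[0,1]$

$$-\mathcal C''\asymp\mathcal I,\qquad |\mathcal C'|=O(\mathcal I),\qquad \mathcal C(t)\asymp t(1-t)\mathcal I.\tag{9}$$

If $p-q=o(p)$, then $-\mathcal C''\sim d(p-q)^2/(p\bar p)$, which gives the formula of Section 1.2.

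Write $a=Xw$ and $P_\perp=I-ww^\top$. The matrix $XP_\perp$ is independent of $(a,\epsilon)$.

**Lemma C.1 (Regression scores).** *Let $n\ge ck\log d$. Put $\theta_d=\rho/(n+\rho)$, $\nu^2=\gamma^2+\theta_d^2$, $r=\sqrt{n/k}/\nu$ and $\xi=\zeta/(\nu\sqrt n)$. There are i.i.d. standard normals $Z_1,\dots,Z_d$, independent of $A$, such that uniformly in $i\in S$ and $j\notin S$,*

$$\xi_i=\frac{\rho+\eta}{\rho+n}\big(r+Z_i+O_P(1)\big),\qquad \xi_j=Z_j+O_P(1).$$

*Proof.* Work first in $\mathbb R^S$. Let $e=\theta_da+\epsilon\sim\mathcal N(0,\nu^2I)$ and $f=X_S^\top e-n\theta_dw$. With a fresh standard normal $Z'$, the vector $Z_S=P_\perp X_S^\top e/\|e\|+Z'w$ is standard normal. Since $a^\top e=n\theta_d+O_P(\nu\sqrt n)$,

$$f=\|e\|Z_S+O_P(\nu\sqrt n)\,w .$$

Hence $\|f/(\nu\sqrt n)-Z_S\|_\infty=O_P(1)$ and $\|f\|=O_P(\nu\sqrt{nk})$.

The ridge equations read $(X_S^\top X_S+\rho I)(\hat w-(1-\theta_d)w)=f$. Therefore

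$$(n+\rho)\hat w=nw+f+R,\qquad R=\big[(n+\rho)(X_S^\top X_S+\rho I)^{-1}-I\big]f .$$

The bracket has norm $O_P(\sqrt{k/n})$, so $\|R\|=O_P(\nu k)$.

Let $O$ be an orthogonal matrix with $Ow=w$. Replacing $X_S$ by $X_SO^\top$ preserves its law, fixes $a$ and $e$, and sends $R$ to $OR$. So, given its norm, $P_\perp R$ is uniform on a sphere in $w^\perp$. Together with $\|w\|_\infty=k^{-1/2}$, this gives

$$\|R\|_\infty=O_P\big(\|R\|\sqrt{\log(2k)/k}\big)=O_P(\nu\sqrt n).$$

Since $\zeta_S=(\rho+\eta)\hat w_S$, the first claim follows.

Next, $v=e-X_S(f+R)/(n+\rho)$, so $\|v\|=\nu\sqrt n\,(1+O_P(\sqrt{k/n}))$. For $j\notin S$, the variables $Z_j=X_j^\top v/\|v\|$ are i.i.d. standard normals independent of $Z_S$. The second claim follows from $\max_j|Z_j|=O_P(\sqrt{\log d})$. ∎

Say that $\xi$ has *type* $(r,\theta)$ if there are i.i.d. standard normals $Z_i$, independent of $A$, such that $\xi_i=\theta(r+Z_i)$ on $S$ and $\xi_j=Z_j$ off $S$, up to a uniform error $o_P(r+\sqrt{\log d})$. The error may depend on $A$.

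**Lemma C.2 (Certificate).** *(i) Let $\xi$ have type $(r,\theta)$, with $r^2/2\ge\Lambda_\theta+\delta\log d$. There is a deterministic $t\in(0,1)$ such that, if $hg_i/\mu=\xi_i^2/(2t)$ for all $i$, then (3) has a solution w.h.p.*

*(ii) The same conclusion holds if $\min\mathcal E\le-\delta\log d$ and $0\le hg_i/\mu\le1$ for all $i$.*

*Proof.* We prove (i) in three steps, writing $\omega=\omega_\theta(t)$.

*Step 1: choice of $t$.* We find $t$ bounded away from $0$ and $1$ with

$$\mathcal E(t)_+\,\omega\le\Lambda_\theta+\tfrac\delta2\log d.$$

If $\mathcal I\ge C\log d$ for a large $C$, then $\mathcal E(\frac12)\le-\log d$ by (9), and we take $t=\frac12$.

Otherwise $|\mathcal E'|=O(\log d)$. Since $\mathcal E(0)=\log m$ and $\Lambda_\theta=O(\log d)$, near-minimizers stay away from $0$. Near $1$, write

$$\mathcal E(t)_+\,\omega=\Big[\frac{t\log k}{1-t}+\log m-\frac{\mathcal C(t)}{1-t}\Big]_+\Big[\frac{1-t}t+\theta^{-2}\Big].$$

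Move a near-minimizer $t>1-\kappa$ to $1-\kappa$. This does not increase $t\log k/(1-t)$. By (9) it changes $\mathcal C(t)/(1-t)$ by $O(\kappa\log d)$, and it multiplies the second bracket by $1+O(\kappa)$. The total increase is $O(\kappa\log d)$, which suffices.

Let $M=r^2+\mathcal I\gtrsim\log d$ and $\Gamma=r^2/(2\omega)-\mathcal E(t)$. The choice of $t$ gives $\Gamma\ge c\log d$, and (9) gives $\Gamma\ge cM-\log d$. A convex combination of these bounds gives $\Gamma\gtrsim M$.

*Step 2: separation.* Put

$$V_i=\frac{\theta^2(r+Z_i)^2}{2t}+\ell_i\quad(i\in S),\qquad V_j=\frac{Z_j^2}{2t}+\ell_j\quad(j\notin S).$$

Then $hg_i/\mu+\ell_i=V_i+o_P(M)$ uniformly over all nodes. Let

$$\lambda_0=\frac{\log m-\mathcal C(t)}t,\qquad \lambda_1=\lambda_0+\frac\Gamma{t(1-t)}.$$

We use (8) and the bound $\mathbb Ee^{-s(r+Z)^2/2}\le e^{-sr^2/(2+2s)}$. For $s=\theta^2(1-t)/t$ we have $s/(1+s)=1/(t\omega)$. Thus

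$$\sum_{j\notin S}\mathbb E\big[e^{tV_j};\,|Z_j|\le\log d\big]\le e^{t\lambda_0}\log d,$$

$$\sum_{i\in S}\mathbb Ee^{-(1-t)V_i}\le k\,e^{-\mathcal C(t)-r^2/(2t\omega)}=e^{-(1-t)\lambda_1}.$$

By Markov's inequality, w.h.p. $\max_{S^c}V_j\le\lambda_0+\sqrt M$ and $\min_SV_i\ge\lambda_1-\sqrt M$. Set

$$\lambda_*=\lambda_0+2\kappa M,\qquad h\tau_i=\chi_i(hg_i/\mu+\ell_i-\lambda_*)-1 .$$

The first condition in (3) holds with $h\lambda=\lambda_*-(k-m)\log(\bar p/\bar q)$.

*Step 3: curvature.* Let $T_i=h\tau_i-h\|A-\mathbb EA\|$. The subtracted term is $O_P(\sqrt M)$, so by Step 2, w.h.p. $T_i\ge\kappa M$ for all $i$. Let $H_1$ and $H_0$ be the harmonic means of the $T_i$ on $S$ and on $S^c$. For $z\perp\mathbf 1$,

$$h\,z^\top(\mathbb EA)z=2J(\mathbf 1_S^\top z)^2,\qquad \sum_iT_iz_i^2\ge\Big(\frac{H_1}k+\frac{H_0}m\Big)(\mathbf 1_S^\top z)^2.$$

The inequality is Cauchy–Schwarz on each block. So it suffices to show

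$$H_1+\frac kmH_0\ge2Jk.\tag{10}$$

If $k=o(d)$, then $Jk=o(M)$, and (10) follows from $H_1\ge\kappa M$.

Now let $k\asymp d$, and put $\Delta=\theta^2r^2/(2t)$. Each $V_i$ has standard deviation $O(\sqrt M)$. Its mean is $\Delta+K+O(1)$ on $S$ and $K-Jd+O(1)$ on $S^c$. Define

$$B=\Delta+K-\lambda_*-Jk=\Delta-\lambda_*+(m-k)\,\mathrm{KL}(q\|p).$$

The average distance of $T_i$ from $Jk+B$ over $S$ is then $o_P(M)$. So is its average distance from $Jm+\Delta-B$ over $S^c$. Both centers are $O(M)$ and all $T_i\ge\kappa M$, so $H_1$ and $H_0$ equal these centers up to $o_P(M)$. Hence

$$H_1+\frac kmH_0-2Jk=B\Big(1-\frac km\Big)+\frac km\Delta+o_P(M).$$

Since $\mathcal E(t)\le r^2/(2\omega)\le t(1-t)\Delta$, we have

$$\lambda_0=\mathcal E(t)/t+\log(m/k)\le(1-t)\Delta+O(1).$$

Therefore $B\ge t\Delta+(m-k)\mathrm{KL}(q\|p)-2\kappa M-O(1)\gtrsim M$. As $1-k/m\ge2c_0$, (10) holds w.h.p.

For (ii), take $t=\frac12$ if $\mathcal I\ge C\log d$, and otherwise the minimizer of $\mathcal E$. The latter stays away from the endpoints, because $\mathcal E(0),\mathcal E(1)\ge0$ and $|\mathcal E'|=O(\log d)$. Now $M=\mathcal I\gtrsim\log d$ and $\Gamma=-\mathcal E(t)\gtrsim M$. Steps 2 and 3 apply with $r=\Delta=0$ and $V_i=\ell_i$. ∎

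**Lemma C.3 (Confusable nodes).** *Let $k\ge d^{c_0}$, $r\ge0$ and $r^2/2\le\Lambda_\theta-\delta\log d$. Let $Z_i$ be i.i.d. standard normals independent of $A$. There are sets $W_1\subset S$ and $W_0\subset S^c$, determined by $A$, such that w.h.p.:*

*(i) exchanging any $i\in W_1$ for any $j\in W_0$ decreases the cut of $S$;*

*(ii) for some $i\in W_1$, at least $\log d$ nodes $j\in W_0$ have $Z_j\ge\theta|r+Z_i|+c\sqrt{\log d}$.*

*Proof.* Since $\Lambda_\theta>0$, we have $\mathcal E>0$ on $(0,1)$. So $\mathcal I=O(\log d)$ by (9), and $|\mathcal E'|=O(\log d)$. Also $\mathcal E(0),\mathcal E(1)\gtrsim\log d$. The infimum defining $\Lambda_\theta$ is therefore attained at some $t$ bounded away from $0$ and $1$. There $\mathcal E'\omega+\mathcal E\omega'=0$, which gives

$$\alpha_1:=\mathcal E+(1-t)\mathcal E'=\log k-\mathcal C-(1-t)\mathcal C'=\frac{\Lambda_\theta}{(t\omega)^2},$$

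$$\alpha_0:=\mathcal E-t\mathcal E'=\log m-\mathcal C+t\mathcal C'=\frac{\Lambda_\theta}{(\theta(1-t)\omega)^2}.$$

Both are of order $\log d$, and $\sqrt{\alpha_1}+\sqrt{\alpha_0}/\theta=\sqrt{\Lambda_\theta}$. Define

$$W_1=\{i\in S:\ell_i\le-\mathcal C'(t)-\mathcal I^{0.6}\},\qquad W_0=\{j\notin S:\ell_j\ge-\mathcal C'(t)+\mathcal I^{0.6}\}.$$

An exchange changes the cut by

$$x_i-x_j+2A_{ij}-A_{ii}-A_{jj}\le2-2\mathcal I^{0.6}/h<0,$$

which proves (i).

We next show that $|W_0|\ge e^{\alpha_0-o(\log d)}$ w.h.p. Fix $F\subset S^c$ of size $\lceil m/\log d\rceil$. For $j\in F$, write $\ell_j=\ell_j^{\rm out}+\ell_j^{\rm in}$, where the two terms sum the log-likelihood ratios of the entries $A_{jl}$ with $l\notin F$ and $l\in F$. The $\ell_j^{\rm out}$ are i.i.d. and independent of all the $\ell^{\rm in}_j$. Because $\mathcal I|F|/d=O(1)$, we have $\mathbb E(\ell_j^{\rm in})^2=O(1)$. For the same reason, the log-moment generating function of $\ell_j^{\rm out}$ and its derivative equal $-\mathcal C$ and $-\mathcal C'$ up to $O(1)$ on $[0,1]$.

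Tilt $\ell_j^{\rm out}$ with parameter $t+\mathcal I^{-1/3}$. By (9), its mean becomes $-\mathcal C'(t)+\Theta(\mathcal I^{2/3})$ and its variance is $O(\mathcal I)$. By Chebyshev's inequality, the event

$$2\mathcal I^{0.6}\le\ell_j^{\rm out}+\mathcal C'(t)\le C\mathcal I^{2/3}$$

has tilted probability at least $\frac12$. Its original probability is therefore at least

$$\exp\big(-\mathcal C(t)+t\mathcal C'(t)-O(\mathcal I^{2/3})\big)=e^{\alpha_0-o(\log d)}/m .$$

By independence, w.h.p. the event occurs for at least $e^{\alpha_0-o(\log d)}$ nodes of $F$. Condition on all the $\ell_j^{\rm out}$. By Markov's inequality, w.h.p. at least half of these nodes have $|\ell_j^{\rm in}|\le\mathcal I^{0.6}$, and these lie in $W_0$.

The same argument gives $|W_1|\ge e^{\alpha_1-o(\log d)}$. Take $F\subset S$ of size $\lceil k/\log d\rceil$, and tilt by $e^{-(1-t')\ell_i^{\rm out}}$ with $t'=t-\mathcal I^{-1/3}$.

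Now condition on $A$. Gaussian tail estimates show that w.h.p. at least $\log d$ nodes of $W_0$ have $Z_j\ge\sqrt{2\alpha_0}-\kappa\sqrt{\log d}$. Likewise, some $i\in W_1$ has $Z_i$ within $1$ of $-\min\{r,\sqrt{2\alpha_1}-\kappa\sqrt{\log d}\}$. For this $i$,

$$|r+Z_i|\le(r-\sqrt{2\alpha_1})_++\kappa\sqrt{\log d}+1.$$

Part (ii) follows for small $\kappa$, since

$$\sqrt{2\alpha_0}-\theta(r-\sqrt{2\alpha_1})_+=\min\big\{\sqrt{2\alpha_0},\ \theta(\sqrt{2\Lambda_\theta}-r)\big\}\gtrsim\sqrt{\log d}.\qquad∎$$

## D PROOF OF THEOREM 3.1

**Parts (a) and (b).** In (a), $n/d\to\infty$, so $\eta/n\to1$ in probability. Also $\nu\sim\gamma$. Lemma C.1 shows that $\xi$ has type $(r,1)$. In (b), $\nu^2\sim\gamma^2+\theta^2$ and $\xi$ has type $(r,\theta)$. In both cases the hypothesis of Lemma C.2(i) holds with $\delta/2$. With $t$ from that lemma, choose

$$\mu=th\nu^2n/(\rho+\eta).$$

Then $hg_i/\mu=\xi_i^2/(2t)$, and Theorem 2.2(i) gives exactness.

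**Part (c).** Take any $\mu\ge h\|y\|^2\max_i\|X_i\|^2/\rho$. Since $\|v\|\le\|y\|$, we have $hg_i/\mu\le1$, and Lemma C.2(ii) applies. For fixed $p>q$, (9) gives $\mathcal E(\frac12)\le\log d-\Omega(d)$.

**Part (d).** Let $\xi^0=X^\top y/\|y\|$ and $r_0=\sqrt{n/(k(1+\gamma^2))}$. The pilot $\tilde w$ equals $\operatorname{sign}(\xi_i^0)/\sqrt k$ on the $k$ nodes with the largest values of $r_0|\xi_i^0|-h\deg_i$, and vanishes elsewhere.

*The pilot is consistent.* Let $M_0=r_0^2+\mathcal I\gtrsim\log d$ and $N_i=(A\mathbf 1_S)_i$. For each fixed real $s$,

$$\log\mathbb Ee^{sh(N_i-kq)}\le O(\mathcal Ik/d)=o(M_0).$$

A union bound with large $|s|$ gives $\max_ih|N_i-kq|=o_P(M_0)$. Since $x_i=2N_i-\deg_i$, the ranking statistic equals

$$Y_i=r_0|\xi_i^0|-r_0^2/2+\ell_i$$

up to a common constant and a uniform error $o_P(M_0)$.

For $j\notin S$, $\xi_j^0$ is standard normal, so $\mathbb Ee^{Y_j}\le2$. Hence only $o_P(k)$ such nodes have $Y_j\ge\log(m/k)+\sqrt{\log d}$.

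Next, $\xi^0=(a^\top y/\|y\|)\,w+P_\perp Z$ for a standard normal vector $Z$, and $a^\top y/\|y\|=r_0\sqrt k+O_P(1)$. By Chebyshev's and Markov's inequalities, all but $o_P(k)$ nodes of $S$ have $\xi_i^0>0$ and $Y_i\ge r_0^2/2+K-o(M_0)$.

The gap $r_0^2/2+K-\log(m/k)$ is at least $\delta\log d$ by (5). It is also at least $cM_0-\log d$, so it is $\gtrsim M_0$. Thus $f=w-\tilde w$ has $o_P(k)$ nonzero entries, and

$$\|f\|=o_P(1),\qquad \|f\|_1=o_P(\sqrt k).$$

*Recentering.* We have $n(\bar w-w)=X^\top\epsilon+(X^\top X-nI)f$. Let $\Pi$ be the projection onto the span of $a$ and $\epsilon$, and split

$$X^\top X-nI=\big(X^\top\Pi X-nww^\top\big)+\big(X^\top(I-\Pi)X-nP_\perp\big).$$

Use an orthonormal basis of that span whose first vector is $a/\|a\|$. Then $X^\top\Pi X=\beta_1\beta_1^\top+\beta_2\beta_2^\top$, where $\beta_1=\|a\|w+P_\perp Z^{(1)}$ and $\beta_2=P_\perp Z^{(2)}$ for standard normal vectors $Z^{(1)},Z^{(2)}$. The entries of the first matrix in the split are therefore uniformly

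$$O_P\big(\sqrt n/k+\sqrt{n\log d/k}+\log d\big)=O_P\big(\sqrt{n\log d/k}\big).$$

So its product with $f$ has sup norm $o_P(\sqrt{n\log d})$.

The vector $f$ is a function of $(a,\epsilon,\Pi X,A)$. Given these variables, $X^\top(I-\Pi)X$ has the law of $P_\perp WP_\perp$, where $W$ is a standard Wishart matrix with $n-2$ degrees of freedom. Bernstein's inequality in each coordinate bounds the sup norm of the second matrix times $f$ by $O_P(\|f\|\sqrt{n\log d})$.

It follows that $\xi=\sqrt n\,\bar w/\gamma$ has type $(\sqrt{n/k}/\gamma,\,1)$, with normals $X_i^\top\epsilon/\|\epsilon\|$. For the recentered data, $\zeta=n\bar w$. Choose $\mu=th\gamma^2n/(\rho+n)$. By (4), Lemma C.2(i) and Theorem 2.2(i) give exactness. ∎

## E PROOFS OF THEOREM 3.2 AND COROLLARY 3.3

**Theorem 3.2.** The hypothesis forces $\Lambda_1\ge\delta\log d$. An estimator may discard samples, so we can assume $n=\lfloor2\gamma^2k(\Lambda_1-\frac\delta2\log d)\rfloor$. Put $r=\sqrt{n/k}/\gamma\asymp\sqrt{\log d}$ and $Z_i=X_i^\top\epsilon/\|\epsilon\|$.

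For $i\in S$ and $j\notin S$, replacing $w$ by $w+(e_j-e_i)/\sqrt k$ changes the regression log-likelihood by

$$\frac{\|\epsilon\|(Z_j-Z_i)}{\gamma^2\sqrt k}-\frac{\|X_i-X_j\|^2}{2\gamma^2k}=r(Z_j-Z_i-r)+o_P(\log d).$$

The error is uniform in $(i,j)$ because $n\gg\log d$. The graph likelihood of a $k$-set $T$ is proportional to $e^{-h\,\mathrm{cut}(T)}$.

Call a signed $k$-sparse vector *beaten* if at least $\log d$ vectors obtained from it by one exchange, with either sign on the new coordinate, have larger likelihood. By Lemma C.3 with $\theta=1$, the true $w$ is beaten w.h.p.

Now remove the conditioning on $w$, and fix the data and a $k$-set $T$. The prior is uniform, so the posterior is proportional to the likelihood. Each signed vector arises by one exchange from at most two vectors supported on $T$. Hence the beaten vectors supported on $T$ have total posterior mass at most $2/\log d$. Taking $T=\hat S$ gives

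$$\Pr[\hat S=S]\le\frac2{\log d}+\Pr[w\text{ is not beaten}]\to0.\qquad∎$$

**Corollary 3.3.** Use Theorem 3.1(a) when $k\ge d/\sqrt{\log d}$, and Theorem 3.1(d) otherwise. It remains to show that (4) implies (5) with a smaller $\delta$. This is immediate unless $\beta:=\log(m/k)-K=-\mathcal E'(1)$ is positive.

In that case, convexity gives $\mathcal E(t)\ge\log k+(1-t)\beta$, so

$$\Lambda_1\ge\big(\sqrt{\log k}+\sqrt{\log k+\beta}\big)^2.$$

Let $s=\sqrt{\log k/(\log k+\beta)}$. Then $s\ge\sqrt{\log k/\log d}\ge1/(1+2\gamma^2)$, and

$$\frac\beta{\Lambda_1}\le\frac{1-s}{1+s}\le\frac{\gamma^2}{1+\gamma^2}.\qquad∎$$

## F PROOFS OF THEOREMS 3.4 AND 3.5

In this section $\eta=0$. Suppose $\mathbf 1_S$ minimizes $G+\mu\Phi$ for a convexification $\Phi$, and let $\mathbf 1_T$ be feasible. On the segment from $\mathbf 1_S$ to $\mathbf 1_T$, the function $\Phi$ lies below its chord. Since $\nabla G(\mathbf 1_S)=-g$, we obtain

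$$g^\top(\mathbf 1_S-\mathbf 1_T)+\mu\,\big(\mathrm{cut}(T)-\mathrm{cut}(S)\big)\ge0.\tag{11}$$

**Theorem 3.4.** (a) By (11) and Lemma C.3(i), it suffices to find $i\in W_1$ and $j\in W_0$ with $g_j>g_i$. There are three cases.

- Suppose $n\ge ck\log d$ and $\theta>0$. Lemma C.1 and Lemma C.3(ii), applied with $\delta/2$, give such a pair.
- Suppose $n\ge ck\log d$, $\rho=o(n)$ and $n=O(\gamma^2k\log d)$. Lemma C.1 gives $\max_S|\xi_i|=o_P(\sqrt{\log d})$. Lemma C.3 with $(r,\theta)=(0,1)$ gives $\max_{W_0}\xi_j\gtrsim\sqrt{\log d}$.
- Suppose $n=o(k\log d)$. The variables $X_j^\top v/\|v\|$, $j\notin S$, are still i.i.d. standard normals. By Lemma C.3 with $r=0$, their maximum over $W_0$ is $\gtrsim\sqrt{\log d}$. Choose $i\in W_1$ using $A$ alone. By exchangeability of the columns of $X_S$,

$$\mathbb E\,\frac{(X_i^\top v)^2}{\|v\|^2}\le\frac{\mathbb E\|X_S\|^2}k=O(1+n/k)=o(\log d).\tag{12}$$

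(b) By Theorem 2.2(ii) we may take $\mu=0$, and the event then does not involve the graph. Apply (a) to an auxiliary graph with $\mathcal I\to\infty$ and $\mathcal I=o(\log d)$. For this graph, (9) gives $\Lambda_\theta=\Lambda_\theta^0-o(\log d)$. ∎

**Theorem 3.5.** As in Section A, $\Psi^\le$ is a convexification of the cut on $\Omega$. When $n\ge ck\log d$, Lemma C.1 gives

$$\min_S|\xi_i|=\theta\big(r-\sqrt{2\log k}\big)_++o_P\big(r+\sqrt{\log d}\big),\qquad \max_{S^c}\xi_j^2=(2+o_P(1))\log m.\tag{13}$$

*Exactness.* For $z\in\mathbb R^d$, put $s=\mathbf 1^\top z$ and $s_1=\mathbf 1_S^\top z$. Then

$$z^\top(2\cdot\mathbf 1\mathbf 1^\top-\mathbb EA)z=(2-p)s^2+2(p-q)(ss_1-s_1^2)\ge-3s_1^2\ge-3k\|z\|^2 .$$

So $H=\sigma I+2\cdot\mathbf 1\mathbf 1^\top-A\succeq0$ for $\sigma=3k+\|A-\mathbb EA\|=o_P(d)$. Let $l=\deg-(2k+\sigma)\mathbf 1$. Every $U$ feasible for $\Psi^\le(u)$ satisfies

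$$\langle L,U\rangle\ge l^\top u+\langle H,U\rangle\ge l^\top u+u^\top Hu,$$

with equality at $u=\mathbf 1_S$. The gradient of the right side at $\mathbf 1_S$ is uniformly $(q+o_P(1))d$ on $S$ and $(p+o_P(1))d$ off $S$.

Above the threshold, (13) gives $\min_S\xi_i^2\ge(1+2\kappa)\,2(q/p)\log m$ w.h.p. Recall that $g_i=\nu^2n\xi_i^2/(2\rho)$, and take

$$\mu=(1+\kappa)\,\nu^2n\log m/(\rho pd).$$

Together with (7), this gives an affine minorant of the objective that is tight at $\mathbf 1_S$. Its coefficients are negative on $S$ and positive off $S$, so $\mathbf 1_S$ is the unique minimizer.

*Failure.* Uniformly in $i\in S$ and $j\notin S$, deleting $i$ changes the cut by $-(q+o_P(1))d$, and exchanging $i$ for $j$ changes it by $(p-q+o_P(1))d$. So (11) requires

$$g_i\ge\mu(q+o_P(1))d,\qquad g_j\le g_i+\mu(p-q+o_P(1))d .$$

These imply $\max_{S^c}g_j\le(p/q+o_P(1))\min_Sg_i$. Below the threshold, this contradicts (13) when $n\ge ck\log d$, and it contradicts (12) when $n=o(k\log d)$. ∎
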